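\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[theorem]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Separable Probability Distribution can be Efficiently Learned at the Square Root of the Kernel Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small sigmoid-type neural network can classify any distribution that is $k$-separable with $\delta$-margin, but its construction requires the hidden projection vector. When this vector is unknown, the kernel perceptron learns from $O(\delta^{-2(k-1)})$ examples. This paper gives polynomial-time algorithms that need only $\tO(\delta^{-(k-1)})$. The bound holds for every odd $k\geq3$, and for every even $k\geq4$ when the intervals have comparable lengths. The inputs may follow any distribution on the unit ball, and may even be chosen online by an adversary. For odd $k$, we also give a trade-off between running time and sample size that reaches the statistical limit $\tO(\delta^{-2})$, and we train a 4-layer sigmoid-type network with $\tO(\delta^{-(k-1)})$ learned parameters. A lower bound for low-degree polynomials matches the exponent $k-1$ and the whole trade-off.
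\end{abstract}

\section{Introduction}

A guideline for the design of neural networks has to say which network can represent the data, and also which network can be found from data in reasonable time. For linearly separable data with margin $\delta$, one neuron suffices for both purposes, and the perceptron finds it after $O(\delta^{-2})$ mistakes~\cite{novikoff}.

Min and Chung~\cite{minchung} relaxed linear separability by letting the label change several times along one projection. They constructed a network with $k$ sigmoid neurons that perfectly classifies any distribution with $k$ such intervals. The projection vector and the boundaries are inputs to their construction, and they left open how to proceed when only a dataset is given. We study the question behind this one: how many examples, and how large a network, does an efficient learner need? We do not try to recover the projection vector itself.

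The standard approach is to run the perceptron on monomials of degree $k-1$, which gives $O(\delta^{-2(k-1)})$ mistakes. No other kernel has a better worst-case margin. We show that the square root of this bound is achievable. For odd $k\geq 3$ and any integer $1\leq\ell\leq\delta^{-2}$, time $\mathrm{poly}(d^{k\ell},1/\delta)$ in dimension $d$ suffices for
\begin{equation}\label{eqn:headline}
\tO\left(\delta^{-(k-1)}\,\ell^{-(k-3)/2}\right)
\end{equation}
mistakes. Up to logarithmic factors, polynomials of degree $\ell$ need this many examples even to detect that the labels are not random.

The main idea is to divide the boundaries alternately into two groups. Each group defines a polynomial of half the degree, and the interlacing of their roots keeps the two polynomials comparable in size. A matrix potential then pays for only one of them. Replacing each linear factor by a saturating one gives the trade-off (Sec.~\ref{sec:1D}). An odd number of boundaries cannot be divided evenly. We treat this case with a second potential, which applies to polynomials of any number of bounded projections and tolerates wrong labels (Sec.~\ref{sec:multi}).

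The results have two limits. For even $k$ and intervals of very different lengths, our exponent is $k$ rather than $k-1$. Also, the lower bound is proved for low-degree polynomials, not for all algorithms.

\subsection{Prior Work}

Learning functions of halfspaces through the margin of a separating polynomial was developed in~\cite{ks}. To our knowledge, the resulting $O(\delta^{-2(k-1)})$ was the best polynomial-time guarantee for general $k$. The recent algorithms in~\cite{pv,aps} handle halfspaces that need not be parallel, but take superpolynomial time.

Square-root savings are known under assumptions on the inputs. For Gaussian single-index models whose first informative moment has order $r\geq2$, about $d^{r/2}$ samples suffice, with matching low-degree lower bounds~\cite{damian}. This has been extended to gradient training~\cite{cwlyw} and to spherically symmetric multi-index models~\cite{lvm}. In~\cite{chen}, low-rank polynomials of degree $r$ are learned from $\tO(d^{\lceil r/2\rceil})$ independent samples under a condition on the feature covariance. The exponent $r/2$ also governs tensor completion~\cite{bm} and the refutation of sparse constraints with random signs~\cite{agk,gkm}. Our bounds allow arbitrary vectors of the unit ball in an adaptive order.

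We use several earlier ideas. The potential in Lemma~\ref{lem:rule} is that of matrix multiplicative weights, used for learning in degree two in~\cite{warmuth,hks} and for balancing matrices in~\cite{zouzias}. Trading time for samples through tensor powers comes from tensor PCA~\cite{wam,hastings}. Applying the Cauchy--Schwarz inequality to one factor of an odd product is standard~\cite{bm,agk}. The lower bound combines the hidden-direction construction of~\cite{dks} with the usual low-degree calculation~\cite{kwb}. The new steps are the use of interlacing together with saturation, which removes all conditions on the intervals, and the online treatment of odd degrees.

\section{Learning of Separable Dataset with Margins}\label{sec:1D}

We use the separability of~\cite{minchung}, with inputs in the unit ball of $\R^d$, $d\geq2$, and with $0<\delta\leq1$.

\begin{definition}\label{def:sep}
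A set of examples $(x,y)$ is $k$-separable with $\delta$-margin if there are a unit vector $a$, boundaries $b_1<\dots<b_{k+1}$ and one label for each interval such that every example satisfies $b_i+\delta<a^Tx<b_{i+1}-\delta$ for some $i$ and has the label of that interval. A distribution is $k$-separable with $\delta$-margin if it gives probability one to such a set.
\end{definition}

We take $y\in\{-1,1\}$. With $c$ classes, each bit of the label is again $k$-separable, so $\lceil\log_2c\rceil$ binary learners suffice. Implied constants may depend on $k$, and $\tO$ hides powers of logarithms.

An online learner receives an input, predicts its label, and then sees the true label. Our learners change their state only after a mistake, and $(x_i,y_i)$ denotes the example of the $i$-th mistake. Both of them use the following prediction rule.

\begin{lemma}\label{lem:rule}
{\it
Suppose that, before each prediction, a list of matrices is computed from the current input and the past mistakes. The length of the list and the shapes are fixed. Let $N$ be the total number of rows and columns, and let $L=\ln N$. There is a deterministic prediction rule with the following guarantee for any sequence of examples. If $R_i$ is the matrix in a given position of the list at the $i$-th mistake, then for all vectors $u,v$,
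\begin{equation}\label{eqn:rule}
\begin{split}
\sum_i y_i\,u^TR_iv\leq{}&\frac14\sum_i\left(\|R_iv\|^2+\|R_i^Tu\|^2\right)\\
&+\frac L2\left(\|u\|^2+\|v\|^2\right).
\end{split}
\end{equation}
}
\end{lemma}
\begin{IEEEproof}
Let $Z$ be block diagonal, with a block $\left[\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right]$ for each $R$ in the list. Keep $S=\sum_i(y_iZ_i-Z_i^2/2)$, and predict a label $y$ that maximizes
\[
\Phi_y=\tr\exp(S+yZ-Z^2/2).
\]
The Golden--Thompson inequality $\tr e^{A+B}\leq\tr(e^Ae^B)$ for symmetric matrices and the bound $\cosh z\leq e^{z^2/2}$ give
\[
(\Phi_1+\Phi_{-1})/2\leq\tr\left(e^Se^{-Z^2/2}\cosh Z\right)\leq\tr e^S.
\]
On a mistake the true label has the smaller $\Phi_y$. Thus $\tr e^S$ never exceeds its initial value $N$, and $S\preceq LI$. Evaluating this at the vector $(u,v)$ in the given block proves~\eqref{eqn:rule}.
\end{IEEEproof}

Exact arithmetic is not needed. Comparing the two potentials within a factor $1+i^{-2}$ before the $i$-th mistake adds only a constant to $L$.

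The next lemma makes a bilinear form in powers of $a$ behave like a sigmoid function of $a^Tx$. For an integer $\ell\geq1$, let
\[
\psi(t)=\min\{1,\sqrt{\ell}\,|t|\}.
\]

\begin{lemma}\label{lem:sat}
{\it
For each unit vector $x\in\R^D$, there is an explicit $D^{\ell-1}\times D^{\ell}$ matrix $E(x)$ of operator norm at most one with the following property. For every unit vector $a$, with $t=a^Tx$, we have $\|E(x)a^{\otimes\ell}\|\leq\psi(t)$, and $\langle a^{\otimes(\ell-1)},E(x)a^{\otimes\ell}\rangle$ has the sign of $t$ and absolute value at least $\psi(t)/\sqrt2$.
}
\end{lemma}
\begin{IEEEproof}
Let $\Pi_j$ apply $xx^T$ to the $j$-th tensor factor, and let $H_\ell=\sum_{j\leq\ell}\Pi_j$ on $(\R^D)^{\otimes\ell}$. Let $\Pi_{\rm sym}$ be the orthogonal projection onto symmetric tensors. Define
\[
E(x)=\sqrt\ell\,(I+H_{\ell-1})^{-1/2}(x^T\otimes I)\,\Pi_{\rm sym}.
\]
The $\Pi_j$ commute, and $H_\ell=I+\sum_{j\geq2}\Pi_j$ on the range of $\Pi_1$. Hence for symmetric $v$, with $H_\ell^+$ the pseudoinverse,
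\[
\|E(x)v\|^2=\ell\,v^T\Pi_1H_\ell^+v=v^TH_\ell H_\ell^+v\leq\|v\|^2.
\]
This proves the bound on the operator norm. Next,
\[
E(x)a^{\otimes\ell}=\sqrt\ell\,t\,(I+H_{\ell-1})^{-1/2}a^{\otimes(\ell-1)},
\]
whose norm is also at most $\sqrt\ell|t|$. The quadratic form of $H_{\ell-1}$ at $a^{\otimes(\ell-1)}$ equals $(\ell-1)t^2$. By Jensen's inequality, the inner product in the statement is $\sqrt\ell\,t$ times a number that is at least $(1+\ell t^2)^{-1/2}$. The claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:main1}
{\it
Let $k\geq2$, $h=\lfloor k/2\rfloor$ and $1\leq\ell\leq\delta^{-2}$. There is a deterministic online learner, using time $\mathrm{poly}(d^{k\ell},1/\delta)$ per example, that makes at most
\begin{equation}\label{eqn:main1}
16L\left(\frac{40}{\ell\delta^2}\right)^h,\qquad L=O(h\ell\log(d/\delta)),
\end{equation}
mistakes on any sequence that is $k$-separable with $\delta$-margin.
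}
\end{theorem}
\begin{IEEEproof}
List the boundaries in $[-1,1]$ at which the label changes. There are at most $k-1\leq2h$ of them. Add copies of the number $2$ to obtain $t_1\leq\dots\leq t_{2h}$, and define unit vectors in $\R^{d+3}$ by
\begin{align*}
\bar x&=\left(x,\,1,\,0,\,\sqrt{1-\|x\|^2}\right)/\sqrt2,\\
a_j&=\left(a,\,-t_j,\,\sqrt{4-t_j^2},\,0\right)/\sqrt5.
\end{align*}
Then $a_j^T\bar x=(a^Tx-t_j)/\sqrt{10}$. For a fixed sign $\omega$, every example satisfies
\begin{equation}\label{eqn:normal}
y=\omega\prod_{j=1}^{2h}\sgn(a_j^T\bar x),\qquad|a_j^T\bar x|\geq\delta/\sqrt{10}.
\end{equation}

We first compare the odd and the even boundaries. For an example $x$, let $\psi_j=\psi(a_j^T\bar x)$ and
\[
p=\psi_1\psi_3\cdots\psi_{2h-1},\qquad q=\psi_2\psi_4\cdots\psi_{2h}.
\]
Also let
\[
\mu=\delta\sqrt{\ell/10},\qquad\theta=\psi\left(\max\{\delta,t_{2h}-t_1\}/\sqrt{10}\right).
\]
These two numbers do not depend on $x$, and $\mu\leq\theta\leq1$. We claim that
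\begin{equation}\label{eqn:interlace}
p^2+q^2\leq\frac{4\theta}{\mu}\,pq,\qquad pq\geq\frac{\theta}{2}\,\mu^{2h-1}.
\end{equation}
By~\eqref{eqn:normal}, every $\psi_j$ is at least $\mu$. Since the $t_j$ are ordered, the sequence $\psi_j$ is first nonincreasing and then nondecreasing. In the sum
\[
\ln(p/q)=\sum_{j=1}^h(\ln\psi_{2j-1}-\ln\psi_{2j}),
\]
the positive terms therefore add up to at most $\ln(\psi_{\max}/\psi_{\min})$, and so do the absolute values of the negative terms. The function $\psi$ is subadditive and nondecreasing in $|t|$, so $\psi_{\max}\leq\psi_{\min}+\theta$. Both $p/q$ and $q/p$ are thus at most $2\theta/\mu$, which gives the first inequality. One of $t_1,t_{2h}$ is at distance at least $\max\{\delta,t_{2h}-t_1\}/2$ from $a^Tx$. Hence $\psi_{\max}\geq\theta/2$, which gives the second.

We now define the learner. Let
\[
R(x)=\left(E(\bar x)\otimes E(\bar x)^T\right)^{\otimes h}.
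\]
Apply Lemma~\ref{lem:rule} to the matrices $\eta R(x)$, where $\eta$ ranges over the powers of two in $(2^{-h-2}\mu,\,2^{-h-1}]$. Here $N=O((d+3)^{2h\ell}\log(2/\delta))$, which gives the stated $L$ and running time.

Consider the unit vectors
\begin{align*}
u&=\omega\bigotimes_{j=1}^h\left(a_{2j-1}^{\otimes(\ell-1)}\otimes a_{2j}^{\otimes\ell}\right),\\
v&=\bigotimes_{j=1}^h\left(a_{2j-1}^{\otimes\ell}\otimes a_{2j}^{\otimes(\ell-1)}\right).
\end{align*}
By Lemma~\ref{lem:sat} and~\eqref{eqn:normal}, every example satisfies
\[
y\,u^TR(x)v\geq2^{-h}pq,\quad\|R(x)v\|\leq p,\quad\|R(x)^Tu\|\leq q.
\]
Choose the $\eta$ of the list with $2^{-h-2}\mu/\theta<\eta\leq2^{-h-1}\mu/\theta$. By~\eqref{eqn:interlace},
\[
\eta2^{-h}pq-\frac{\eta^2}{4}(p^2+q^2)\geq\eta2^{-h-1}pq\geq2^{-2h-4}\mu^{2h}.
\]
By~\eqref{eqn:rule}, the sum of the left side over all mistakes is at most $L$. This proves~\eqref{eqn:main1}.
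\end{IEEEproof}

A mistake bound $M$ yields error at most $\epsilon$, with probability $0.99$, from $O(M/\epsilon)$ independent samples~\cite{littlestone}. For odd $k$ we have $2h=k-1$, so we obtain~\eqref{eqn:headline} and the following.

\begin{corollary}\label{cor:1}
{\it
For fixed odd $k\geq3$, every distribution that is $k$-separable with $\delta$-margin can be learned to error $\epsilon$ in polynomial time from $O(\epsilon^{-1}\delta^{-(k-1)}\log(d/\delta))$ samples.
}
\end{corollary}

At $\ell=\lfloor\delta^{-2}\rfloor$, the bound~\eqref{eqn:main1} becomes $\tO(\delta^{-2})$, the order already needed for a single halfspace.

\subsection{Network Construction}

The same saving holds for the size of a trained network. As in the 4-layer architecture of~\cite{minchung}, we use two affine layers and two layers with activation $\rho(t)=1/(1+e^{-t})$, although in a different order.

\begin{theorem}\label{thm:net}
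{\it
Fix $k\geq2$ and let $h=\lfloor k/2\rfloor$. Given $m$ examples that are $k$-separable with $\delta$-margin, a randomized polynomial-time algorithm finds, with probability at least $0.9$, a 4-layer network that classifies all of them correctly. The first layer is a random affine map to $\tO(\delta^{-2})$ coordinates and is independent of the data. It is followed by two sigmoid layers and a linear output. These three layers have $\tO(\delta^{-2h})$ nonzero parameters, each of $O(\log(2m/\delta))$ bits.
}
\end{theorem}

The proof is given in the Appendix. It turns~\eqref{eqn:interlace} into a semidefinite program and sparsifies the solution. By a union bound over the descriptions of the last three layers, the network has error $\tO(\delta^{-2h}/m)$ with high probability when the examples are independent samples.

\subsection{Lower Bounds}

Let $r=k-1\geq2$. We first check that no kernel improves the perceptron bound. Divide $d=rd_0$ coordinates into $r$ blocks, and let $x$ have one uniformly random entry $\pm r^{-1/2}$ in each block. For $z\in\{-1,1\}^d$, let $y$ be the product of $\sgn(z_jx_j)$ over the nonzero entries. The projection $a=z/\sqrt d$ makes these examples $k$-separable with margin $\delta=1/(2r\sqrt{d_0})$. For any feature map $\varphi$ into the unit ball of a Hilbert space, the linear margin is at most $\|\E_x\,y\varphi(x)\|$. The $d_0^r$ monomials in $z$ are orthonormal, so $\E_z\|\E_x\,y\varphi(x)\|^2\leq d_0^{-r}$. For some $z$, the linear margin is therefore $O(\delta^{k-1})$.

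We next consider polynomials of the entire sample. Let $\mathbb Q$ be the law of $m$ independent standard Gaussian inputs in $\R^d$ with independent uniform labels.

\begin{theorem}\label{thm:lower}
{\it
Fix $k\geq3$. There are distributions $D_a$, indexed by unit vectors $a\in\R^d$, with the following properties.
\begin{enumerate}
\item[(i)] After the input is divided by $2\sqrt d$ and an event of probability $e^{-\Omega(d)}$ is removed, $D_a$ is $k$-separable with margin $\delta=\Theta(d^{-1/2})$. Its interval lengths are within a constant factor of each other.
\item[(ii)] Let $\mathbb P$ be the law of $m$ samples from $D_a$ for a uniformly random $a$. For each $\zeta>0$ there is $c_0>0$ such that, if $1\leq\ell\leq c_0d$ and $m\leq c_0\,\ell\,(d/\ell)^{(k-1)/2}$, then
\[
|\E_{\mathbb P}F-\E_{\mathbb Q}F|\leq\zeta\sqrt{\mathrm{Var}_{\mathbb Q}F}
\]
for every polynomial $F$ of total degree at most $\ell$ in the inputs. Its coefficients may depend arbitrarily on the labels.
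\end{enumerate}
}
\end{theorem}

The proof is given in the Appendix. The sample size in (ii) is $\Theta(\delta^{-(k-1)}\ell^{-(k-3)/2})$, as in~\eqref{eqn:headline}. A learner distinguishes $\mathbb P$ from $\mathbb Q$ by its error on a few held-out examples. So does any algorithm that fits separable datasets of size $m$ with at most $m/2$ data-dependent bits, since random labels cannot be compressed.

Degree $\ell$ is the customary proxy for time $e^{\tilde\Theta(\ell)}$~\cite{kwb}. The theorem is thus evidence that, for odd $k$, both the sample size in Thm.~\ref{thm:main1} and the network size in Thm.~\ref{thm:net} are optimal. It is not a proof for all algorithms, and the proxy is known to fail for some other problems~\cite{jv}.

\section{Extension to Multi-Dimensional Projection and Odd Degree}\label{sec:multi}

For even $k$, the previous section adds a dummy boundary and loses a factor $1/\delta$. We now avoid this loss when the projected data lie in a window that is not much wider than the intervals. The result applies to any number of projections.

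\begin{theorem}\label{thm:main2}
{\it
Fix $r\geq2$, and let $\Delta,\gamma\in(0,1]$. There is a deterministic online learner, using time $\mathrm{poly}(d,1/\Delta,1/\gamma)$ per example, with the following guarantee. Suppose that unit vectors $a_1,\dots,a_n$ and numbers $t_1,\dots,t_n$ satisfy
\[
\xi(x):=\left((a_s^Tx-t_s)/\Delta\right)_{s=1}^n\in[-1,1]^n
\]
for all inputs. Let $P$ be any polynomial of degree at most $r$ whose coefficients have absolute sum at most one. Then the number of mistakes is at most
\[
O_r\left(\frac{\log^{5/2}(d/(\gamma\Delta))}{\gamma^2\Delta^r}\right)+2\sum_{(x,y)}\left(1-\frac{yP(\xi(x))}{\gamma}\right)_+,
\]
where the sum is over the sequence of examples.
}
\end{theorem}

The sum vanishes when $yP(\xi(x))\geq\gamma$ for all examples. In that case the kernel perceptron gives $O_r(\gamma^{-2}\Delta^{-2r})$.

For the proof we need the inputs to be spread over many directions. The next lemma arranges this without knowledge of future inputs.

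\begin{lemma}\label{lem:white}
{\it
Let $\lambda>0$. Vectors $z_1,\dots,z_M$ in the unit ball of $\R^D$ can be efficiently mapped to vectors $\hat z_1,\dots,\hat z_M$ in the unit ball of $\R^{D+M}$, with $\hat z_i$ depending only on $z_1,\dots,z_i$, so that
\begin{enumerate}
\item[(i)] $\sum_i\hat z_i\hat z_i^T\preceq\lambda I$,
\item[(ii)] for every $w$ there is $\hat w$ with $\hat w^T\hat z_i=w^Tz_i$ for all $i$ and $\|\hat w\|^2=\|w\|^2+\lambda^{-1}\sum_i(w^Tz_i)^2$.
\end{enumerate}
}
\end{lemma}
\begin{IEEEproof}
Let $Q_i$ be the orthogonal projection onto the hyperplane perpendicular to $(z_i,-\sqrt\lambda\,e_i)$, and set
\[
\hat z_i=Q_1\cdots Q_i\,(z_i,0).
\]
Every $Q_i$ fixes $\hat w=(w,(w^Tz_j/\sqrt\lambda)_{j\leq M})$, which proves (ii). For any $v$, put $v_i=Q_i\cdots Q_1v$. Then
\[
v^T\hat z_i=v_i^T(z_i,0)=\sqrt\lambda\,v_i^T(0,e_i)=\sqrt\lambda\,v_M^T(0,e_i),
\]
because later projections do not change this coordinate. Hence $\sum_i(v^T\hat z_i)^2\leq\lambda\|v_M\|^2\leq\lambda\|v\|^2$, which proves (i).
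\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main2}]
In this proof let $\bar x=(x,1)/\sqrt2$ and $\beta=\Delta/\sqrt{10}$. Since $|t_s|\leq2$, the vectors $(a_s,-t_s)/\sqrt5$ and $(0,\Delta)/\sqrt5$ have norm at most one. Their inner products with $\bar x$ are $\beta\xi_s(x)$ and $\beta$. So each monomial of degree at most $r$ in $\xi(x)$, with either sign, can be written as $\beta^{-r}\prod_{j=1}^rw_j^T\bar x$, where
\begin{equation}\label{eqn:bounded}
\|w_j\|\leq1,\qquad|w_j^T\bar x|\leq\beta\ \text{ for all inputs.}
\end{equation}

The learner restarts after every $M$ mistakes, where $M\geq2$ is chosen below. Let $J=\lceil\log_2M\rceil$. We will show that in each completed phase, for all $w_1,\dots,w_r$ satisfying~\eqref{eqn:bounded},
\begin{equation}\label{eqn:goal}
T:=\sum_{i=1}^My_i\prod_{j=1}^rw_j^T\bar x_i\leq\sqrt{26JL^{3/2}M\beta^r},
\end{equation}
with $1\leq L=O_r(\log(dM))$. Given this, take $M$ to be a large constant times $\gamma^{-2}\Delta^{-r}\log^{5/2}(d/(\gamma\Delta))$. Summing~\eqref{eqn:goal} over the monomials of $P$ gives $\sum_iy_iP(\xi(x_i))\leq\gamma M/2$. Each completed phase then contributes at least $M/2$ to the sum in the theorem, and the theorem follows.

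Let $h=\lfloor r/2\rfloor$ and $\phi_i=\bar x_i^{\otimes h}$. Put $u_0=w_1\otimes\dots\otimes w_h$ and $v_0=w_{h+1}\otimes\dots\otimes w_{2h}$. The numbers $p_i=u_0^T\phi_i$ and $q_i=v_0^T\phi_i$ have absolute value at most $\beta^h$.

If $r$ is even, apply Lemma~\ref{lem:rule} to $\eta\phi_i\phi_i^T$ with $\eta^2=L/(M\beta^r)$. It gives $\eta T\leq3L/2$, which implies~\eqref{eqn:goal}.

Now let $r=2h+1$. Apply Lemma~\ref{lem:white} to the $\bar x_i$ with $\lambda_1=M\beta^2$, and to the $\phi_i$ with $\lambda_2=M\beta^{2h}$. This gives $\hat x_i$ and $\hat\phi_i$, and vectors $w,u,v$ of squared norm at most $2$, with
\[
w^T\hat x_i=w_r^T\bar x_i,\qquad u^T\hat\phi_i=p_i,\qquad v^T\hat\phi_i=q_i.
\]
Define
\[
A_i=\sum_{j<i}y_j(\hat x_i^T\hat x_j)\,\hat\phi_j\hat\phi_j^T.
\]
The learner applies Lemma~\ref{lem:rule} to the $J+1$ matrices
\begin{align*}
R_i^{(\nu)}&=\lambda_2^{-1/2}\left(e_{\lceil i/2^\nu\rceil}\otimes\hat x_i\otimes\hat\phi_i\right)\hat\phi_i^T,\quad0\leq\nu<J,\\
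R_i^{(J)}&=\eta\,(\hat\phi_i\hat\phi_i^T)\otimes A_i,\qquad\eta=(J\sqrt L\,M\beta^r)^{-1},
\end{align*}
where the $e_j$ are the standard basis of $\R^M$. None of these depends on $y_i$. They can be computed before the prediction by treating the current input as the next mistake. Their shapes determine $L$, and $L=O_r(\log(dM))$.

The first $J$ matrices control the size of $A_iu$ and $A_iv$. Fix $\nu<J$ and a unit vector $z$. We have $\sum_i\|R_i^{(\nu)}u\|^2\leq\lambda_2^{-1}\sum_ip_i^2\leq1$. We also have $\sum_i\|(R_i^{(\nu)})^Tz\|^2\leq1$, since
\[
\sum_iR_i^{(\nu)}(R_i^{(\nu)})^T\preceq\lambda_2^{-1}\,I\otimes I\otimes\sum_i\hat\phi_i\hat\phi_i^T\preceq I.
\]
By~\eqref{eqn:rule}, $\|\sum_iy_iR_i^{(\nu)}u\|\leq1/2+3L/2\leq2L$. Call a set $B$ of indices with a common value of $\lceil i/2^\nu\rceil$ a block of level $\nu$, and put $U_B=\sum_{j\in B}y_jp_j\hat\phi_j\hat x_j^T$. The last bound says that
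\[
\sum_{B\text{ of level }\nu}\|U_B\|_F^2\leq4L^2\lambda_2.
\]
The set $\{1,\dots,i-1\}$ is a disjoint union of at most $J$ blocks, and $A_iu$ is the sum of $U_B\hat x_i$ over these blocks. Summing over the blocks of all levels and using Lemma~\ref{lem:white}(i),
\begin{equation}\label{eqn:variance}
\begin{split}
\sum_i\|A_iu\|^2&\leq J\sum_B\sum_i\|U_B\hat x_i\|^2\\
&\leq J\lambda_1\sum_B\|U_B\|_F^2\leq4J^2L^2\lambda_1\lambda_2.
\end{split}
\end{equation}
The same bound holds for $v$.

Next apply~\eqref{eqn:rule} to $R_i^{(J)}$ with the vectors $u\otimes u$ and $v\otimes v$. We have $\|R_i^{(J)}(u\otimes u)\|\leq\eta\beta^h\|A_iu\|$, and likewise for $v$. Since $\beta^{2h}\lambda_1\lambda_2=(M\beta^r)^2$, the bound~\eqref{eqn:variance} gives
\[
\eta\sum_iy_ip_iq_i\,u^TA_iv\leq2\eta^2J^2L^2(M\beta^r)^2+4L=6L.
\]
Finally, $T=w^T\sum_iy_ip_iq_i\hat x_i$. By the Cauchy--Schwarz inequality,
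\begin{align*}
T^2&\leq2\Big\|\sum_iy_ip_iq_i\hat x_i\Big\|^2\\
&\leq2M\beta^{4h}+4\sum_iy_ip_iq_i\,u^TA_iv\\
&\leq2M\beta^{4h}+24JL^{3/2}M\beta^r.
\end{align*}
As $4h\geq r$ and $\beta\leq1$, this proves~\eqref{eqn:goal}.
\end{IEEEproof}

\begin{corollary}\label{cor:2}
{\it
Fix $k\geq3$ and $\kappa\geq1$. A polynomial-time learner makes $O(\delta^{-(k-1)}\log^{5/2}(d/\delta))$ mistakes on every sequence that is $k$-separable with $\delta$-margin by intervals whose lengths are within a factor $\kappa$ of each other.
}
\end{corollary}
\begin{IEEEproof}
Let $r=k-1$ and let $\tau$ be the shortest length. Some interval contains data, so $\kappa\tau>2\delta$. Let $\Delta$ be the least power of two that is at least $\min\{1,k\kappa\tau/2\}$. Then $\delta\leq\Delta\leq\min\{1,k\kappa\tau\}$, and all projections lie in some interval $[t-\Delta,t+\Delta]$. Take
\[
P(\xi)=\pm2^{-r}\prod_i\left(\xi-(b_i-t)/\Delta\right),
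\]
where the product is over the boundaries in this interval at which the label changes. Its coefficients have absolute sum at most one. At any example, the factor of the nearest boundary has absolute value at least $\delta/\Delta$. Every other factor has absolute value at least $\tau/(2\Delta)\geq1/(2k\kappa)$. Thus $yP\geq\gamma$ for some $\gamma=\Theta(\delta/\Delta)$, and
\[
\gamma^{-2}\Delta^{-r}=O(\delta^{-2}\Delta^{2-r})=O(\delta^{-r}).
\]
The learner need not know $\Delta$. It takes $M$ to be a large constant times $\delta^{-r}\log^{5/2}(d/\delta)$, and puts the matrices for all $O(\log(2/\delta))$ possible values of $\Delta$ in one list.
\end{IEEEproof}

The distributions of Thm.~\ref{thm:lower} satisfy the hypothesis of this corollary, so the exponents match for even $k$ as well.

Thm.~\ref{thm:main2} also covers the $(k_1,\dots,k_n)$-separable distributions of~\cite{minchung}, in which $n$ projections form a grid of labeled cells. Fix the labeled grid and its margins up to a common scale $\delta\to0$. If a polynomial of degree $r\geq2$ has the sign of the label on every closed cell, margins removed, then we can take $\Delta=\Theta(\delta)$ and $\gamma=\Theta(1)$. The number of mistakes is then $\tO(\delta^{-r})$, in place of the kernel bound $O(\delta^{-2r})$.

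\section{Conclusion}

We show that separable datasets can be learned in polynomial time at the square root of the kernel bound, with no assumption on the distribution of the inputs. For odd $k$, the whole trade-off between time and sample size agrees with the low-degree lower bound. That bound is proved for inputs that are Gaussian outside one direction, so in this sense arbitrary inputs are no harder than these. For even $k$, it remains open to reach the exponent $k-1$ for intervals of arbitrary lengths, and to obtain the corresponding trade-off and network size.

\appendix

\section*{Proof of Theorem~\ref{thm:net}}

We use $\bar x$, $a_j$, $\omega$, $\mu$ and $\theta$ from the proof of Thm.~\ref{thm:main1} with $\ell=1$. Delete the last coordinate. This makes $\bar x$ affine in $x$ and leaves $a_j^T\bar x$ unchanged. The letters $C$ and $c_1\leq1$ denote positive constants depending on $k$.

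\emph{Projection.} Let $G$ have $D=\lceil C\delta^{-2}\log(2m)\rceil$ rows of independent uniform entries $\pm D^{-1/2}$, and let $z=G\bar x$. By the Johnson--Lindenstrauss lemma~\cite{av} and Hoeffding's inequality, the following hold with probability $0.99$ for all examples and all $j$:
\begin{gather*}
\|z\|,\|Ga_j\|\leq2,\qquad\|z\|_\infty^2\leq C\log(2mD)/D,\\
|(Ga_j)^Tz-a_j^T\bar x|\leq\mu/2.
\end{gather*}
Each factor in~\eqref{eqn:normal} thus keeps its sign and changes by a factor of at most two. With $\phi=z^{\otimes h}$, we also have $\|u\|_1\|\phi\|_\infty\leq B\|u\|$ for every $u$, where $B=(C\log(2mD))^{h/2}\geq1$.

\emph{Semidefinite program.} For a matrix $X\succeq0$ with four blocks of size $D^h$, write $V(\phi)=\phi^T(X_{11}+X_{22})\phi$. For each power of two $\eta\in[c_1\delta,1]$, search for $X$ with $\tr X\leq1$ and
\begin{equation}\label{eqn:sdp}
y\,\phi^TX_{12}\phi\geq\eta V(\phi)+c_1\delta^{2h}/\eta
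\end{equation}
for all examples. To see that this is feasible, let $g$ be the concatenation of $\omega\bigotimes_{j\text{ odd}}Ga_j$ and $\bigotimes_{j\text{ even}}Ga_j$, and take $X=2^{-2h-1}gg^T$. By~\eqref{eqn:interlace}, the left side of~\eqref{eqn:sdp} is both $\Omega((\mu/\theta)V(\phi))$ and $\Omega((\theta/\mu)\delta^{2h})$. For small $c_1$ and some $\eta=\Theta(\mu/\theta)$, the constraints therefore hold with slack $c_1\delta^{2h}$. The ellipsoid method finds a solution in polynomial time.

\emph{Sparsification.} Draw $(u,v)\sim\mathcal N(0,X)$ and let $K=\lceil\eta^2\delta^{-2h}\rceil$. Let $\tilde u$ be the average of $K$ independent vectors, each equal to $\|u\|_1\sgn(u_I)e_I$ with probability $|u_I|/\|u\|_1$. Set $\tilde u=0$ if $u=0$. Define $\tilde v$ from $v$ with independent draws. For a fixed example,
\[
W=(\tilde u^T\phi)(\tilde v^T\phi)
\]
has mean $\phi^TX_{12}\phi$.

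We bound its moments of order $b=\lceil\ln(100m)\rceil$. The variable $u^T\phi$ is Gaussian with variance at most $V(\phi)$. Given $u$, the error $(\tilde u-u)^T\phi$ is subgaussian with parameter $O(B\|u\|/\sqrt K)$. Since $\tr X\leq1$, the $L^{2b}$ norm of $\|u\|$ is $O(\sqrt b)$. The same holds for $v$, so H\"older's inequality gives
\[
\|W\|_{L^b}\leq Cb^2B^2\left(V(\phi)+1/K\right).
\]
Let $F$ be the average of $K'$ independent copies of $W$. By the Marcinkiewicz--Zygmund inequality,
\[
\|F-\E F\|_{L^b}\leq C\sqrt{b/K'}\,\|W\|_{L^b}.
\]
The right side of~\eqref{eqn:sdp} is at least $c_1\eta(V(\phi)+1/K)$. Take $K'=\lceil Cb^5B^4\eta^{-2}\rceil$ with $C$ large. By Markov's inequality, $|F-\E F|$ exceeds half of that right side with probability at most $e^{-b}$. Hence, with probability $0.99$, all examples satisfy
\begin{equation}\label{eqn:outmargin}
yF\geq c_1\delta^{2h}/2.
\end{equation}

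As a function of $z$, $F$ is an average of $K'$ products of two polynomials. Each polynomial has at most $K$ monomials, of degree $h$. Since $\eta\geq c_1\delta$, we have $KK'=\tO(\delta^{-2h})$. With probability $0.99$, all draws satisfy $\|u\|^2+\|v\|^2\leq100K'$, so all coefficients are at most $\mathrm{poly}(2m/\delta)$.

\emph{Sigmoid layers.} Choose $t_0$ with $\rho^{(2)}(t_0)\rho^{(h)}(t_0)\neq0$. For any $j$,
\begin{align*}
&\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\rho\Big(t_0+\epsilon\sum_{i\in S}z_i\Big)\\
&\quad=\epsilon^jz_1\cdots z_j\int_{[0,1]^j}\rho^{(j)}\Big(t_0+\epsilon\sum_is_iz_i\Big)\,ds.
\end{align*}
The derivatives of $\rho$ are bounded. For $j\in\{2,h\}$, a linear combination of $2^j$ neurons therefore computes $z_1\cdots z_j$ with error $O(\epsilon\max_i|z_i|^{j+1})$.

The first sigmoid layer computes the monomials, using $O(KK')$ neurons with at most $h$ inputs each. The second computes the products, using $4K'$ neurons with $O(K)$ inputs each. The output takes their average. An inverse polynomial $\epsilon$ in each layer keeps the total error below half of the bound in~\eqref{eqn:outmargin}. All weights are then polynomially bounded, so rounding them to $O(\log(2m/\delta))$ bits preserves every sign.\hfill\IEEEQED

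\section*{Proof of Theorem~\ref{thm:lower}}

Let $r=k-1$. The Hobby--Rice theorem~\cite{hr} states that any $r$ integrable functions on an interval are orthogonal to some $\{-1,1\}$-valued function with at most $r$ sign changes. After a change of variables, it gives such a function $\chi$ on $\R$ that is orthogonal to $1,t,\dots,t^{r-1}$ under the standard Gaussian measure. It has exactly $r$ sign changes, since otherwise a polynomial of degree less than $r$ would have the sign of $\chi$. For each label $y$, the density $1+y\chi$ relative to the Gaussian has the Gaussian moments of orders $0,\dots,r-1$.

To create margins, fix a compact interval $I_y$ of positive length in the interior of $\{\chi=y\}$. Set the density to zero within $2\epsilon$ of the sign changes and outside $[-1/\epsilon,1/\epsilon]$. Then add, on $I_y$ only, the polynomial of degree less than $r$ that restores these $r$ moments. This polynomial exists because the Gram matrix of $1,\dots,t^{r-1}$ on $I_y$ is invertible, and it tends to zero with $\epsilon$. Fix $\epsilon$, depending only on $k$, so that the resulting densities satisfy $0\leq f_y\leq4$.

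Under $D_a$, let $y$ be uniform, and let $x$ have density $f_y(a^Tx)$ relative to $\mathcal N(0,I)$. The sign changes of $\chi$ and the points $\pm(1/\epsilon+2\epsilon)$ are boundaries with margin $\epsilon$. Also $\|x\|\leq2\sqrt d$ except with probability $e^{-\Omega(d)}$. This proves (i), with $\delta=\epsilon/(2\sqrt d)$.

For (ii), let $w_j$ be the average over $y$ of the square of the $j$-th orthonormal Hermite coefficient of $f_y$. Then $w_0=1$, $w_1=\dots=w_{r-1}=0$ and $\sum_jw_j\leq4$. Under $\mathbb Q$, the degree-$j$ parts of $f_y(a^Tx)$ and $f_y(a'^Tx)$ have inner product $w_j(a^Ta')^j$. So the part of $d\mathbb P/d\mathbb Q$ of total degree $j$ has squared norm $C_j\,\E(a^Ta')^j$. Here $a,a'$ are independent uniform unit vectors, and $C_j$ is the coefficient of $s^j$ in $(\sum_iw_is^i)^m$. The part of degree zero is the constant one. For $j\geq1$ and $0<s\leq1$,
\[
C_j\leq s^{-j}e^{4ms^r},\qquad0\leq\E(a^Ta')^j\leq(j/d)^{j/2}.
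\]
Choose $K>e$ with $\sum_{j\geq1}(e/K)^j\leq\zeta^2$, and let $c_0=1/(4K^r)$. For $j\leq\ell$, take $s=K\sqrt{j/d}$, which is at most one. The hypothesis on $m$ gives $4ms^r\leq j(j/\ell)^{r/2-1}\leq j$. The squared norm in degree $j$ is therefore at most $(e/K)^j$. The parts of degrees $1,\dots,\ell$ have total norm at most $\zeta$, and the Cauchy--Schwarz inequality proves (ii).\hfill\IEEEQED

\end{document}
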